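# Solving Quantile-Based Markov Decision Processes up to a Constant using Entropic Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile of a cumulative reward obeys no Bellman equation on the original state space. We show that, in a mixing Markov decision process with discount factor $\eta$, quantile optimization nevertheless has a closed-form solution up to a bounded error. Let $G(\lambda)$ be the optimal long-run entropic reward rate at risk parameter $\lambda$. The best $\alpha$-quantile over all history-dependent policies is the $\alpha$-quantile of the density proportional to $\exp(-\int G^{-1}((1-\eta)x)\,dx)$, up to an error depending only on a mixing time and a variance floor. The error does not grow with the horizon or the numbers of states and actions, and it is uniform in $\alpha$ down to exponentially small levels. A policy that adjusts a single risk parameter attains this value. For an undiscounted horizon $T$, a one-dimensional viscous conservation law replaces the formula, with error $O(\log^2T)$. We also determine, up to a constant, how much stationary policies lose.

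## 1. INTRODUCTION

Reinforcement learning (RL) usually maximizes the mean of a cumulative reward. An investor or an inventory manager often cares more about the reward that can be guaranteed with a prescribed probability, which is a quantile. Quantiles do not add across periods, so the ordinary Bellman equation does not apply to them.

Jiang, Hu and Peng (2023) address this difficulty with two-timescale policy gradient algorithms. They search over parameterized stationary policies and prove convergence to the best parameter under a global curvature condition. Three basic questions remain. What is the best quantile that any policy can achieve? What does a policy achieving it look like? How much is lost by using stationary policies? Dynamic programming on an enlarged state space gives numerical answers for individual models, but it does not reveal their structure.

We answer these questions for mixing Markov decision processes (MDPs). Write $\varepsilon=1-\eta$. The discounted reward has size $\varepsilon^{-1}$ and fluctuations of size $\varepsilon^{-1/2}$, so a useful approximation must have error $o(\varepsilon^{-1/2})$. Ours has error $O(1)$. Let $G(\lambda)$ be the optimal reward rate under exponential utility with parameter $\lambda$, a criterion that does have a Bellman equation. Then

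$$
\sup_\pi q(\alpha;\pi)=\Big[\alpha\text{-quantile of the density}\ \propto\ \exp\Big(-\int_0^xG^{-1}(\varepsilon y)\,dy\Big)\Big]+O(1),
$$

where $G^{-1}$ is clipped to a fixed interval. The corresponding policy is simple. It computes the reward per period still needed to reach its target. It then acts optimally for the risk parameter at which $G$ equals that rate, plus a small margin.

The paper makes three contributions.

- We prove the formula and the near-optimality of the policy (Theorem 2). The error is independent of the discount factor, the size of the model, and the gaps between policies. A version for general state spaces allows approximate Bellman solutions (Theorem 1).
- We compute the loss of the best stationary policy. For a fixed model it is either bounded or of exact order $\varepsilon^{-1/2}$, and we identify which case occurs (Theorem 3).
- We solve the undiscounted $T$-period problem up to $O(\log^2T)$, again using only the curve $G$ (Theorem 4).

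Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the discounted and finite-horizon problems. Section 6 works through an example, and Section 7 concludes. All proofs are in the appendices.

## 2. RELATED WORK

### 2.1. Quantile-based RL

White (1993) optimizes threshold probabilities by adding the outstanding target to the state. Li, Zhong and Brandeau (2022) add the quantile level instead, and Hau et al. (2025) develop Q-learning for that formulation. Alipour-Vaezi, Zhong and Khodadadian (2026) study online learning with smoothed quantiles. Our policy keeps White's target variable, but no dynamic program is solved on the enlarged space. Filar, Krass and Ross (1995) study percentiles of the limiting average reward, a criterion that does not see fluctuations.

### 2.2. Entropic Risk

Exponential-utility MDPs go back to Howard and Matheson (1972), and Borkar (2002) gives a learning algorithm. Solvability for small risk parameters is classical (Di Masi and Stettner 2000), as is the spectral perturbation method behind our Lemma 2 (see Kontoyiannis and Meyn 2003).

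Hau, Petrik and Ghavamzadeh (2023) and Marthe et al. (2025) use families of entropic problems as proxies for tail criteria through Chernoff's bound. Even for a Gaussian return, that bound misses the quantile by a constant number of standard deviations. The risk parameter at which a gamble just meets a target appears in Aumann and Serrano (2008) and Brown, De Giorgi and Sim (2012).

### 2.3. Goal-seeking Control and Limit Theorems

The closest antecedents of our formula come from gambling and ruin theory. Pestien and Sudderth (1985) solve goal problems for one-dimensional diffusions using a scale function. Ferguson (1965) and Browne (1995) connect ruin minimization with exponential utility. Asmussen and Nielsen (1995) bound ruin probabilities by integrating a local adjustment coefficient. Our density is a scale density of this kind, built from an optimal entropic rate, and our one-step comparison is that of Pratt (1964).

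Mandl (1974) proves central limit theorems for controlled chains. The two-piece normal law in Theorem 3 is known from variance control (McNamara 1983), Peng's (2019) nonlinear central limit theorem, feedback coding (Wagner, Shende and Altuğ 2020), and bandits (Chen, Epstein and Zhang 2023). Krylov (2020) and Song (2020) give rates in Peng's theorem. We know of no earlier formula for the optimal quantile of an MDP with bounded or polylogarithmic error.

## 3. Problem Formulation & Preliminaries

### 3.1. Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are finite unless stated otherwise. Given $(s_t,a_t)$, the pair $(r_t,s_{t+1})$ is drawn from a fixed law, with $r_t\in[0,1]$. The initial state is arbitrary. A *policy* may randomize and may use all past states, actions and rewards. A *stationary* policy uses only the current state. A *decision rule* $d:\mathcal S\to\mathcal A$ is a deterministic stationary policy. The norm $\|\cdot\|$ is the supremum norm or its operator norm.

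In Section 4 the cumulative reward is $R=\sum_{t\ge0}\eta^tr_t$, with $\eta\in[1/2,1)$ and $\varepsilon=1-\eta$. Stopping at a horizon $T\ge\varepsilon^{-1}\log(1/\varepsilon)$ changes $R$ by at most one, so such horizons are also covered.

### 3.2. Entropic Criterion

For a bounded random variable $Y$, let
$$
\mathcal E_\lambda[Y]=\lambda^{-1}\log\mathbb E e^{\lambda Y},\qquad \mathcal E_0[Y]=\mathbb EY.
$$
Negative $\lambda$ is risk averse and positive $\lambda$ is risk seeking. The entropic Bellman equation, for a rate $G(\lambda)$ and a bias function $h_\lambda$, is
$$
G(\lambda)+h_\lambda(s)=\max_{a}\ \mathcal E_\lambda[\,r+h_\lambda(s')\mid s,a\,]. \tag{1}
$$
It involves neither the discount factor nor the quantile level.

### 3.3. Quantile-Based Criterion

For $\alpha\in(0,1)$, define
$$
q(\alpha;\pi)=\inf\{x:\mathbb P_\pi(R\le x)\ge\alpha\},\qquad q^*(\alpha)=\sup_\pi q(\alpha;\pi).
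$$
The supremum runs over all policies. We do not assume that $R$ has a density.

## 4. Entropic Target Tracking

### 4.1. An Algorithm for Optimizing Quantiles

The algorithm takes exact or approximate solutions of (1) as input.

**Definition 1.** A *$(D,K,\delta)$-family* on $[-\lambda_0,\lambda_0]$ consists of a continuous, strictly increasing function $G$ with values in $[0,1]$, functions $h_\lambda$, and decision rules $d_\lambda$, such that:

(a) $\|h_\lambda\|\le D$ and $\|h_\lambda-h_{\lambda'}\|\le K|G(\lambda)-G(\lambda')|$;

(b) the variable $Y=r+h_\lambda(s')-h_\lambda(s)-G(\lambda)$ satisfies $\mathcal E_\lambda[Y\mid s,a]\le\delta$ for all $s,a$, and $\mathcal E_\lambda[Y\mid s,d_\lambda(s)]\ge-\delta$ for all $s$.

Given such a family, put $x_\pm=G(\pm\lambda_0)/\varepsilon$ and
$$
\ell(x)=\begin{cases}-\lambda_0,&x<x_-,\\ G^{-1}(\varepsilon x),&x_-\le x\le x_+,\\ \lambda_0,&x>x_+,\end{cases}
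\qquad f(x)\propto\exp\Big(-\int_0^x\ell(y)\,dy\Big). \tag{2}
$$
Normalize $f$ to be a probability density. It is log-concave because $\ell$ is nondecreasing. Let $F$ be its distribution function, $\bar F=1-F$, and $Q=F^{-1}$. Define
$$
\Delta=2K+2+\delta/\varepsilon,\qquad W=\Delta+4D+1+\delta.
$$

**Algorithm 1. Entropic Target Tracking (ETT)**

1. **Input:** a $(D,K,\delta)$-family and a level $\alpha$.
2. **Initialize:** the target $x_0=\min\{Q(\alpha),x_+\}-W-\lambda_0^{-1}-1$.
3. **For** $t=0,1,\dots$:
   - set $\lambda_t=\ell(x_t+\Delta)$;
   - play $a_t=d_{\lambda_t}(s_t)$ and observe $r_t$;
   - set $x_{t+1}=(x_t-r_t)/\eta$.

Here $x_t$ is the discounted reward still needed, and $\varepsilon x_t$ is the equivalent reward per period. The policy becomes more cautious when it is ahead and bolder when it is behind.

### 4.2. Global Optimality of ETT

The analysis rests on a one-step comparison that has no remainder term.

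**Lemma 1.** *Let $f\propto\exp(-\int\ell)$ be a density with $\ell$ bounded and nondecreasing, and let $\bar F$ be its survival function. Let $|Y|\le B$ and $z\in\mathbb R$.*

*(a) If $\lambda\ge\ell(z+B)$ and $\mathcal E_\lambda[Y]\le0$, then $\mathbb E\bar F(z-Y)\le\bar F(z)$.*

*(b) If $\lambda\le\ell(z-B)$ and $\mathcal E_\lambda[Y]\ge0$, then $\mathbb E\bar F(z-Y)\ge\bar F(z)$.*

Two translates of $\bar F$ therefore bound the optimal probability of reaching a target from above and below. The translation is paid once and does not accumulate over time.

**Theorem 1.** *For every $(D,K,\delta)$-family and every $\alpha\in(0,1)$,*
$$
\min\{Q(\alpha),x_+\}-W-\lambda_0^{-1}-1\ \le\ q(\alpha;\mathrm{ETT})\ \le\ q^*(\alpha)\ \le\ \max\{Q(\alpha),x_-\}+W+\lambda_0^{-1}.
$$
*This also holds for Borel state and action spaces, provided $h_\lambda(s)$ and $d_\lambda(s)$ are jointly measurable.*

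The functions $h_\lambda$ may come from any approximation architecture. A uniform Bellman residual $\delta$ costs $O(\delta/\varepsilon)$, as it does for the mean.

Exact families exist under two conditions.

**Assumption 1.** There is an integer $m\ge1$ such that the transition matrix $P_d$ of every decision rule has a stationary law $\mu_d$ with $\max_s\|P_d^m(s,\cdot)-\mu_d\|_{TV}\le1/4$.

**Assumption 2.** There is $\sigma>0$ such that every decision rule satisfies $\sigma_d^2:=\lim_n n^{-1}\mathrm{Var}_d(\sum_{t<n}r_t)\ge\sigma^2$.

Assumption 1 is the usual uniform mixing condition. Assumption 2 is the usual nondegeneracy condition for a central limit theorem.

**Lemma 2.** *There are absolute constants $c_0,C>0$ such that the following holds under Assumptions 1 and 2. Let $\lambda_0=c_0\sigma^2/m^2$. Then $\lambda_0\le1$ and $\sigma^2\le Cm$. For $|\lambda|\le\lambda_0$, equation (1) has a unique solution with $h_\lambda$ vanishing at a fixed state $s^\circ$. For $\lambda<\lambda'$ in this range,*
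$$
\frac{\sigma^2}{4}\le\frac{G(\lambda')-G(\lambda)}{\lambda'-\lambda}\le Cm,\qquad \|h_\lambda\|\le Cm,\qquad\|h_{\lambda'}-h_\lambda\|\le Cm^2(\lambda'-\lambda).
$$

From now on, $\lambda_0$, $G$ and $h_\lambda$ are those of Lemma 2, and $d_\lambda$ attains the maximum in (1). The next statement is our main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\alpha_*=\min\{\alpha,1-\alpha\}$. If $\alpha_*\ge\exp(-\sigma^2\lambda_0^2/(8\varepsilon))$, then*
$$
Q(\alpha)-C\frac{m^2}{\sigma^2}\ \le\ q(\alpha;\mathrm{ETT})\ \le\ q^*(\alpha)\ \le\ Q(\alpha)+C\frac{m^2}{\sigma^2},
$$
*where $C$ is an absolute constant. For all other $\alpha$, the same holds with $C$ replaced by $C(1+\log(1/\alpha_*))$.*

No separation between the mean rewards of different policies is required. This matters because the trade-off between mean and risk is decided among policies whose mean rewards per period differ by $O(\sqrt\varepsilon)$.

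**Remark 1.** When $\sigma^2$ is of order $m$, no formula depending only on $G$, $\eta$ and $\alpha$ has an error of smaller order. Take a chain on $\{0,1\}$ that switches with probability $1/k$, where $k\ge2$, and pays its current state. Its asymptotic variance is $(k-1)/4$. Attach two deterministic paths of length $k$ leading to state $0$, one paying $0$ per step and the other paying $1$. Assumption 1 holds with $m=2k$. For $\varepsilon\le1/k$, the quantiles from the starts of the two paths differ by at least $k/2$, while $m^2/\sigma^2=O(k)$.

### 4.3. Loss of Stationary Policies

Now fix the MDP. Let $g=G(0)$ be the optimal average reward. Let $\sigma_-$ and $\sigma_+$ be the smallest and largest $\sigma_d$ among decision rules with average reward $g$. Write $\Phi$ for the standard normal distribution function, put $p=\sigma_-/(\sigma_-+\sigma_+)$, and define
$$
c^*(\alpha)=\begin{cases}\sigma_-\Phi^{-1}\big(\frac{\alpha}{2p}\big),&\alpha\le p,\\[2pt] \sigma_+\Phi^{-1}\big(1-\frac{1-\alpha}{2(1-p)}\big),&\alpha>p,\end{cases}
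\qquad c^{\rm st}(\alpha)=\max\{\sigma_-\Phi^{-1}(\alpha),\ \sigma_+\Phi^{-1}(\alpha)\}.
$$

**Theorem 3.** *Under Assumptions 1 and 2, for fixed $\alpha$ and $\varepsilon\to0$,*
$$
q^*(\alpha)=\frac g\varepsilon+\frac{c^*(\alpha)}{\sqrt{2\varepsilon}}+O(1),\qquad
\sup_{\nu\ \mathrm{stationary}}q(\alpha;\nu)=\frac g\varepsilon+\frac{c^{\rm st}(\alpha)}{\sqrt{2\varepsilon}}+O(1).
$$
*The implied constants depend on the MDP and on $\alpha$. If $\sigma_-=\sigma_+$, then $c^*=c^{\rm st}$. Otherwise $c^*(\alpha)>c^{\rm st}(\alpha)$ for every $\alpha$.*

Thus a unique mean-optimal decision rule is within a model-dependent constant of optimal at each fixed level. If two mean-optimal rules have different variances, every stationary policy loses order $\varepsilon^{-1/2}$, whatever its parameterization or training method.

## 5. Finite-Horizon Problem

In this section $R=\sum_{t<T}r_t$ with $T\ge3$. Assumptions 1 and 2 remain in force, and constants depend only on $m$ and $\sigma$.

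### 5.1. An Equation for the Risk Parameter

Let $v_0=\sigma^2/4$ and $v_1=Cm$ be the slope bounds of Lemma 2. Choose any smooth $\Gamma:\mathbb R\to\mathbb R$ with
$$
\Gamma(0)=0,\qquad v_0\le\Gamma'\le v_1,\qquad |g+\Gamma-G|\le1/T\ \text{ on }[-\lambda_0,\lambda_0].
$$
One is obtained by extending $G-g$ linearly, mollifying, and subtracting the value at zero. With $n\in[0,T]$ denoting the time remaining, let $\ell(n,x)$ be the bounded solution of
$$
\partial_n\ell+\partial_x\big(\ell\,\Gamma(\ell)\big)=\partial_x^2\,\Gamma(\ell),\qquad \ell(0,x)=\lambda_0\tanh(\lambda_0x). \tag{3}
$$
For linear $\Gamma$, this is the viscous Burgers equation. Let $f(n,\cdot)$ be the density proportional to $\exp(-\int_0^x\ell(n,y)\,dy)$. Write $F(n,\cdot)$ and $\bar F(n,\cdot)$ for its distribution and survival functions, and $Q_T$ for the inverse of $F(T,\cdot)$.

### 5.2. Error Bound

Put $L=\log T$ and $D=\sup_\lambda\|h_\lambda\|$, and define
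$$
\kappa(n)=\frac{L}{n+L},\qquad \rho(n)=C_1\sqrt{L(n+L)},\qquad\theta_n=\lambda_0\sqrt{\kappa(n)}.
$$
Choose the constant $C_1$ so that $\lambda_0C_1\ge3+v_1\lambda_0^2+2D$. Then
$$
\exp\big(-\theta_n\rho(n)+v_1\theta_n^2n+2\theta_nD\big)\le T^{-3}. \tag{4}
$$

**Lemma 3.** *(a) We have $|\ell|\le\lambda_0$ and $\partial_x\ell\ge0$, and $\bar F$ is constant along the curves $dx/dn=\Gamma(\ell(n,x))$.*

*(b) Both $\bar F(n,\rho(n))$ and $F(n,-\rho(n))$ are at most $T^{-3}$.*

*(c) For every $M$ there is $C_M$ such that $|\ell(n',x')-\ell(n,x)|\le C_M\kappa(n)$ whenever $1\le n\le T$, $n-1\le n'\le n$, $|x|\le\rho(n)$ and $|x'-x|\le M$.*

The curve $G$ can have corners where the optimal rule changes, so the constant in (c) must not involve $\Gamma''$. We obtain it from a differential Harnack inequality in the style of Li and Yau (1986).

**Theorem 4.** *If $1/T\le\alpha\le1-1/T$, then*
$$
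|q^*(\alpha)-Tg-Q_T(\alpha)|\le C\log^2T.
$$

The proof constructs a policy attaining the lower bound. It plays $d_{\ell(T-t,x_t)}(s_t)$, where $x_t$ is the centered outstanding target with a deterministic correction. It switches to a fixed rule when the outcome is essentially decided or only $O(\log T)$ periods remain.

## 6. Example: Zero Mean

In the first experiment of Jiang, Hu and Peng (2023), the agent effectively chooses $k\in\{1,4,9\}$ in each period and receives a reward uniform on $[-k,k]$. The level is $\alpha=1/4$, and their algorithms learn to choose $k=1$.

Consider the discounted infinite-horizon version. Our results apply after an affine rescaling of the rewards. In the original units,
$$
G(\lambda)=\frac1\lambda\log\frac{\sinh k\lambda}{k\lambda},\qquad k=1\text{ for }\lambda<0,\quad k=9\text{ for }\lambda>0.
$$
Hence $\sigma_-=1/\sqrt3$, $\sigma_+=9/\sqrt3$ and $p=1/10$. Theorem 3 gives
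$$
c^*(1/4)=3\sqrt3\,\Phi^{-1}(7/12)\approx1.09,\qquad c^{\rm st}(1/4)=\Phi^{-1}(1/4)/\sqrt3\approx-0.39.
$$
Choosing $k=1$ is within a constant of the best stationary policy, and its lower quartile tends to $-\infty$ as $\eta\to1$. ETT chooses $k=9$ when behind and $k=1$ when ahead, and its lower quartile tends to $+\infty$. The mean is still zero, so this gain is paid for in the outcomes below the quartile.

## 7. Conclusions

In a mixing MDP with nondegenerate variance, the optimal entropic rate determines the optimal quantiles. It does so up to a constant under discounting, and up to $O(\log^2T)$ over a finite horizon. Near-optimal control needs only the entropic decision rules and one running target.

Our results concern planning and give no sample complexity for learning the family. They do not cover discounted problems truncated well before $\varepsilon^{-1}\log(1/\varepsilon)$. It remains open whether Assumption 2 can be removed at a logarithmic cost, and whether $G$ determines optimal distortion risk measures to similar accuracy.

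## References

- Alipour-Vaezi M, Zhong H, Khodadadian S (2026) Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.
- Asmussen S, Nielsen HM (1995) Ruin probabilities via local adjustment coefficients. *J. Appl. Probab.* 32.
- Aumann RJ, Serrano R (2008) An economic index of riskiness. *J. Political Econom.* 116.
- Borkar VS (2002) Q-learning for risk-sensitive control. *Math. Oper. Res.* 27.
- Brown DB, De Giorgi E, Sim M (2012) Aspirational preferences and their representation by risk measures. *Management Sci.* 58.
- Browne S (1995) Optimal investment policies for a firm with a random risk process. *Math. Oper. Res.* 20.
- Chen Z, Epstein LG, Zhang G (2023) A central limit theorem, loss aversion and multi-armed bandits. *J. Econom. Theory* 209.
- Di Masi GB, Stettner Ł (2000) Infinite horizon risk sensitive control of discrete time Markov processes with small risk. *Systems Control Lett.* 40.
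- Ferguson TS (1965) Betting systems which minimize the probability of ruin. *J. SIAM* 13.
- Filar JA, Krass D, Ross KW (1995) Percentile performance criteria for limiting average Markov decision processes. *IEEE Trans. Automat. Control* 40.
- Hau JL, Delage E, Derman E, Ghavamzadeh M, Petrik M (2025) Q-learning for quantile MDPs. *AISTATS*.
- Hau JL, Petrik M, Ghavamzadeh M (2023) Entropic risk optimization in discounted MDPs. *AISTATS*.
- Howard RA, Matheson JE (1972) Risk-sensitive Markov decision processes. *Management Sci.* 18.
- Jiang J, Hu J, Peng Y (2023) Quantile-based deep reinforcement learning using two-timescale policy gradient algorithms. arXiv:2305.07248.
- Kontoyiannis I, Meyn SP (2003) Spectral theory and limit theorems for geometrically ergodic Markov processes. *Ann. Appl. Probab.* 13.
- Krylov NV (2020) On Shige Peng's central limit theorem. *Stochastic Process. Appl.* 130.
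- Ladyzhenskaya OA, Solonnikov VA, Ural'ceva NN (1968) *Linear and Quasi-linear Equations of Parabolic Type*. AMS.
- Li P, Yau ST (1986) On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.
- Li X, Zhong H, Brandeau ML (2022) Quantile Markov decision processes. *Oper. Res.* 70.
- Mandl P (1974) Estimation and control in Markov chains. *Adv. Appl. Probab.* 6.
- Marthe A, Bounan S, Garivier A, Vernade C (2025) Efficient risk-sensitive planning via entropic risk measures. arXiv preprint.
- McNamara JM (1983) Optimal control of the diffusion coefficient of a simple diffusion process. *Math. Oper. Res.* 8.
- Peng S (2019) *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer.
- Pestien VC, Sudderth WD (1985) Continuous-time red and black. *Math. Oper. Res.* 10.
- Pratt JW (1964) Risk aversion in the small and in the large. *Econometrica* 32.
- Song Y (2020) Normal approximation by Stein's method under sublinear expectations. *Stochastic Process. Appl.* 130.
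- Wagner AB, Shende NV, Altuğ Y (2020) A new method for employing feedback to improve coding performance. *IEEE Trans. Inform. Theory* 66.
- White DJ (1993) Minimizing a threshold probability in discounted Markov decision processes. *J. Math. Anal. Appl.* 173.

## Appendix A. Supplements for Section 4

### A.1. Proofs in "Global Optimality of ETT"

**Proof of Lemma 1.** In case (a), $\ell\le\lambda$ on $[z-B,z+B]$. Hence $f(z-v)\le f(z)e^{\lambda v}$ for $0\le v\le B$, and the reverse inequality holds for $-B\le v\le0$. For $|y|\le B$ of either sign,
$$
\bar F(z-y)-\bar F(z)=\int_0^yf(z-v)\,dv\le f(z)\int_0^ye^{\lambda v}\,dv.
$$
The expectation of $\int_0^Ye^{\lambda v}dv$ has the same sign as $\mathcal E_\lambda[Y]$, which proves (a). In case (b) all inequalities reverse. ∎

**Proof of Theorem 1.**

*Step 1: the target process.* For any $x_0$, let $x_{t+1}=(x_t-r_t)/\eta$. Then
$$
x_t=R_t+\eta^{-t}(x_0-R),\qquad R_t:=\sum_{j\ge0}\eta^jr_{t+j}\in[0,1/\varepsilon]. \tag{5}
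$$
Let $\lambda_t=\ell(x_t+b)$ and $z_t=x_t-h_{\lambda_t}(s_t)+b'$, with constants $b,b'$ chosen below. Put
$$
Y_t=r_t+h_{\lambda_t}(s_{t+1})-h_{\lambda_t}(s_t)-G(\lambda_t),\qquad B=1+2D+\delta,
$$
so that $|Y_t\pm\delta|\le B$.

Suppose $x_t\in[0,1/\varepsilon]$. The increment $x_{t+1}-x_t=(\varepsilon x_t-r_t)/\eta$ has absolute value at most $2$, and it differs from $\varepsilon x_t-r_t$ by at most $2\varepsilon$. Since $G\circ\ell$ is $\varepsilon$-Lipschitz, $\|h_{\lambda_{t+1}}-h_{\lambda_t}\|\le2K\varepsilon$. Therefore
$$
z_{t+1}=z_t-Y_t+\varepsilon x_t-G(\lambda_t)+e_t,\qquad|e_t|\le(2K+2)\varepsilon=\varepsilon\Delta-\delta. \tag{6}
$$

*Step 2: an arbitrary policy.* Take $b=-\Delta$ and $b'=-(\Delta+B+D)$. Let $N$ be the first $t\ge0$ with $x_t\notin[x_-+\Delta,1/\varepsilon]$. For $t<N$ we have $G(\lambda_t)\le\varepsilon(x_t-\Delta)$, so (6) gives $z_{t+1}\ge z_t-(Y_t-\delta)$. Also $z_t+B\le x_t-\Delta$, so $\ell(z_t+B)\le\lambda_t$. Apply Lemma 1(a) to $Y_t-\delta$, conditionally on the history and on $a_t$. It shows that $\bar F(z_{t\wedge N})$ is a nonnegative supermartingale.

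On $\{R>x_0\}$, (5) shows that $x_t\le1/\varepsilon$ for all $t$ and $x_t\to-\infty$. On this event $N<\infty$ and $x_N<x_-+\Delta$, whence $z_N\le x_-$. Since $z_0\ge x_0-W$, optional stopping gives
$$
\mathbb P_\pi(R>x_0)\le\bar F(x_0-W)/\bar F(x_-). \tag{7}
$$

*Step 3: the ETT policy.* Take $b=\Delta$, $b'=\Delta+B+D$ and $a_t=d_{\lambda_t}(s_t)$. Let $N$ be the first $t\ge0$ with $x_t\notin[0,x_+-\Delta]$. For $t<N$ we have $G(\lambda_t)\ge\varepsilon(x_t+\Delta)$, so $z_{t+1}\le z_t-(Y_t+\delta)$. Also $\ell(z_t-B)\ge\lambda_t$. By Lemma 1(b), $F(z_{t\wedge N})$ is a nonnegative supermartingale.

On $\{R<x_0\}$, the target stays positive and tends to $+\infty$. Thus $N<\infty$ and $z_N\ge x_+$. Since $z_0\le x_0+W$,
$$
\mathbb P_{\rm ETT}(R<x_0)\le F(x_0+W)/F(x_+). \tag{8}
$$

*Step 4: removing the denominators.* Let $k=F(x_-)$. The density is exponential to the left of $x_-$, so $f(x_-)=\lambda_0k$. The hazard rate $f/\bar F$ of a log-concave density is nondecreasing, and at $x_-$ it equals $\lambda_0k/(1-k)$. For $y\ge x_-$, it follows that
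$$
\bar F(y+\lambda_0^{-1})\le\bar F(y)e^{-k/(1-k)}\le\bar F(y)\bar F(x_-).
$$
By reflection, $F(y-\lambda_0^{-1})\le F(y)F(x_+)$ for $y\le x_+$.

With $x_0=\max\{Q(\alpha),x_-\}+W+\lambda_0^{-1}$, inequality (7) now gives $\mathbb P_\pi(R>x_0)\le1-\alpha$. Hence $q(\alpha;\pi)\le x_0$ for every $\pi$. With the $x_0$ of Algorithm 1, inequality (8) and strict monotonicity of $F$ give $\mathbb P_{\rm ETT}(R<x_0)<\alpha$. Hence $q(\alpha;\mathrm{ETT})\ge x_0$. ∎

**Proof of Lemma 2.** Constants in this proof are absolute.

*Step 1: one decision rule.* Fix $d$, write $P=P_d$, and let $\Pi$ be the matrix with all rows equal to $\mu_d$. The matrix $J=P^{2m}-\Pi=(P^m-\Pi)^2$ has norm at most $1/4$. The circle $|\zeta-1|=1/2$ therefore encloses only the simple eigenvalue $1$ of $P^{2m}$. On this circle,
$$
\|(\zeta-P^{2m})^{-1}\|=\|(\zeta-1)^{-1}\Pi+(\zeta-J)^{-1}(I-\Pi)\|\le10.
$$

For complex $\theta$, let $M_\theta\varphi(s)=\mathbb E[e^{\theta r}\varphi(s')\mid s,d(s)]$. Then $\|M_\theta^{2m}-P^{2m}\|\le e^{2m|\theta|}-1$. For a small $c>0$ and $|\theta|\le2c/m$, the Neumann series shows that the spectral projection $\Pi_\theta$ of $M_\theta^{2m}$ for this circle is analytic, has rank one, and satisfies $\|\Pi_\theta-\Pi\|\le Cm|\theta|$.

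Put $\varphi_\theta=\Pi_\theta\mathbf 1$. Since $M_\theta$ commutes with $\Pi_\theta$, we have $M_\theta\varphi_\theta=\chi_\theta\varphi_\theta$ for an analytic scalar $\chi_\theta$ with $\chi_0=1$. Both $\|\varphi_\theta-\mathbf 1\|$ and $|\chi_\theta^{2m}-1|$ are at most $Cm|\theta|$, which is at most $1/2$ for small $c$. Thus
$$
G_d(\theta)=\frac{\log\chi_\theta}{\theta},\qquad h_{d,\theta}(s)=\frac{\log\varphi_\theta(s)-\log\varphi_\theta(s^\circ)}{\theta}
$$
are analytic on the disc and bounded by $C$ and $Cm$ respectively. For real $\theta$ they are real and solve (1) with the action fixed to $d(s)$. Cauchy's estimates give, for $|\theta|\le c/m$,
$$
|G_d'|\le Cm,\qquad|G_d''|\le Cm^2,\qquad\|\partial_\theta h_{d,\theta}\|\le Cm^2. \tag{9}
$$

Differentiate the equation at $\theta=0$ and average over $\mu_d$. This gives
$$
2G_d'(0)=\sum_s\mu_d(s)\,\mathrm{Var}\big(r+h_{d,0}(s')\mid s,d(s)\big)=\sigma_d^2.
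$$
The last equality holds because $r_t+h_{d,0}(s_{t+1})-h_{d,0}(s_t)-G_d(0)$ are martingale differences. Hence $\sigma^2\le Cm$. For small $c_0$, we get $\lambda_0\le c/m\le1$ and $G_d'\ge\sigma^2/4$ on $[-\lambda_0,\lambda_0]$.

*Step 2: existence.* Fix $\lambda$. Let $\mathcal Th$ denote the right side of (1), and let $\mathcal T_dh$ be its version for the rule $d$. These operators are monotone and commute with adding constants, so they are nonexpansive.

For $\beta\in(0,1)$, let $V_\beta$ be the fixed point of $V\mapsto\mathcal T(\beta V)$, and let $d$ attain the maximum there. The functions
$$
h_{d,\lambda}+\frac{G_d(\lambda)}{1-\beta}\pm\|h_{d,\lambda}\|
$$
are a supersolution and a subsolution of $V=\mathcal T_d(\beta V)$, so they enclose $V_\beta$. Thus $V_\beta-V_\beta(s^\circ)$ and $(1-\beta)V_\beta(s^\circ)$ stay bounded as $\beta\to1$. Any subsequential limit solves (1).

*Step 3: uniqueness.* Every solution has rate $\lim_n\mathcal T^n0/n\in[0,1]$, and this rate is at least $G_d(\lambda)$ for each $d$. Let $h,h'$ be two bias functions with maximizing rules $d,d'$. If $s$ minimizes $h'-h$, with value $k$, then
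$$
G(\lambda)+h'(s)=\mathcal T_d(h+k)(s)\le\mathcal T_dh'(s)\le G(\lambda)+h'(s).
$$
Equality forces $h'=h+k$ at every possible successor of $s$ under $d$. So the set of minimizers is closed under $d$. Likewise, the set of maximizers is closed under $d'$. If $h'-h$ were not constant, a rule combining $d$ and $d'$ would have two disjoint closed sets, contradicting Assumption 1. The same argument gives uniqueness for each single rule.

*Step 4: dependence on $\lambda$.* By Step 3, the solution equals $(G_d(\lambda),h_{d,\lambda})$ for any maximizing rule $d$. In particular $G=\max_dG_d$, which gives the slope bounds. The sets of $\lambda$ on which $(G_d(\lambda),h_{d,\lambda})$ solves (1) form a finite closed cover of the interval. Each $\lambda$ therefore shares one of these sets with every sufficiently close $\lambda'$. By (9), $\|h_{\lambda'}-h_\lambda\|\le Cm^2|\lambda'-\lambda|$ for such pairs, and hence throughout the interval. ∎

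**Proof of Theorem 2.** Lemma 2 supplies a family with $\delta=0$, $D\le Cm$ and $K\le Cm^2/\sigma^2$. Since $\sigma^2\le Cm$, we have $W+\lambda_0^{-1}+1\le Cm^2/\sigma^2$. By Theorem 1, it remains to bound the distance from $Q(\alpha)$ to $[x_-,x_+]$.

The function $\log f$ is $\lambda_0$-Lipschitz, so $f\le\lambda_0/2$. Comparing $f(x_-)$ with $f(G(0)/\varepsilon)$ gives
$$
F(x_-)=\frac{f(x_-)}{\lambda_0}\le\exp\Big(-\frac1\varepsilon\int_{-\lambda_0}^0|\lambda|\,dG(\lambda)\Big)\le\exp\Big(-\frac{\sigma^2\lambda_0^2}{8\varepsilon}\Big).
$$
The same bound holds for $\bar F(x_+)$. The distance is therefore zero in the stated range of $\alpha$. For other $\alpha$ it is at most $\lambda_0^{-1}\log(1/\alpha_*)$, because both tails of $f$ are exponential with rate $\lambda_0$. ∎

### A.2. Proofs in "Loss of Stationary Policies"

**Proof of Theorem 3.**

*Step 1: all policies.* Near $\lambda=0$, only mean-optimal rules can attain $\max_dG_d$. Hence
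$$
G(\lambda)=g+\tfrac12\sigma_\pm^2\lambda+O(\lambda^2), \tag{10}
$$
where the sign is that of $\lambda$. In the variable $w=\sqrt{2\varepsilon}\,(x-g/\varepsilon)$, the density (2) is proportional to $e^{-\psi(w)}$ with $\psi(0)=0$. Inverting (10), integrating, and using the slope bounds gives
$$
\psi(w)=\frac{w^2}{2\sigma_\pm^2}+O(\sqrt\varepsilon\,|w|^3),\qquad\psi(w)\ge c\min\{w^2,|w|\},
$$
where the sign is that of $w$. The first estimate also holds where $\ell$ is clipped, since there $\psi=O(w^2)$ and $\sqrt\varepsilon|w|$ is bounded below.

The normalized density is thus within $O(\sqrt\varepsilon)$ in $L^1$ of the density proportional to $\exp(-w^2/(2\sigma_\pm^2))$. The latter is positive and continuous, and its quantile function is $c^*$. The two $\alpha$-quantiles differ by $O(\sqrt\varepsilon)$ in $w$, which is $O(1)$ in $x$. Theorem 2 gives the first expansion.

*Step 2: uniform constants for stationary policies.* View a stationary policy $\nu$ as a model with one action. Let $d$ select a most likely action of $\nu$ in each state. Then $P_\nu\ge P_d/|\mathcal A|$ entrywise. Any two rows of $P_\nu^m$ therefore overlap in mass at least $|\mathcal A|^{-m}/2$, so the mixing times are uniformly bounded.

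The variance $\sigma_\nu^2$ is continuous in $\nu$, by the formula in Step 1 of the proof of Lemma 2. If it vanished, we would have $r-g_\nu=h_{\nu,0}(s)-h_{\nu,0}(s')$ almost surely from every state in the support of $\mu_\nu$, where $g_\nu$ is the average reward. That support is closed under $d$, so $\sigma_d=0$, a contradiction. By compactness, $\sigma_\nu$ is bounded below.

Step 1 and (9) now apply uniformly in $\nu$ and give
$$
q(\alpha;\nu)=\frac{g_\nu}{\varepsilon}+\frac{\sigma_\nu\Phi^{-1}(\alpha)}{\sqrt{2\varepsilon}}+O(1). \tag{11}
$$

*Step 3: optimization over $\nu$.* Let $\gamma=g-g_\nu\in[0,1]$. Since $\mathcal T_\nu\le\mathcal T$, we have $G_\nu\le G$ on a common interval around zero. By (9) and (10),
$$
\tfrac12\lambda(\sigma_\nu^2-\sigma_\pm^2)\le\gamma+C\lambda^2.
$$
Take $\lambda=\pm c\sqrt\gamma$, or let $\lambda\to0$ if $\gamma=0$. This gives $\sigma_--C\sqrt\gamma\le\sigma_\nu\le\sigma_++C\sqrt\gamma$. The right side of (11) is therefore at most
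$$
\frac g\varepsilon+\frac{c^{\rm st}(\alpha)}{\sqrt{2\varepsilon}}-\frac\gamma\varepsilon+C\sqrt{\frac\gamma\varepsilon}+O(1),
$$
and the two terms involving $\gamma$ have a sum bounded above. A mean-optimal rule of extreme variance gives the matching lower bound.

Finally, $\sigma_-=\sigma_+$ gives $p=1/2$ and $c^*=c^{\rm st}$. Suppose instead that $p<1/2$. For $\alpha\le p$, strict inequality follows from $\alpha/(2p)>\alpha$. For $p<\alpha\le1/2$, we have $c^*>0\ge c^{\rm st}$. For $\alpha>1/2$, it follows from $2(1-p)>1$. ∎

## Appendix B. Supplements for Section 5

We use the following standard existence result. A uniformly parabolic equation $\ell_n=(A(\ell)\ell_x)_x-H(\ell)_x$, with smooth $A,H$ and initial data bounded together with all derivatives, has a unique bounded classical solution. Its derivatives of every order are bounded on $[0,T]\times\mathbb R$. See Ladyzhenskaya, Solonnikov and Ural'ceva (1968, Chapter V, Theorem 8.1, with the Schauder estimates of Chapter IV). These derivative bounds are used only qualitatively and do not enter our constants.

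**Proof of Lemma 3.**

*(a)* Put
$$
H(\lambda)=\lambda\Gamma(\lambda),\qquad w=\Gamma'(\ell)\ell_x-H(\ell),\qquad\mathcal L\phi=(\Gamma'(\ell)\phi_x)_x-H'(\ell)\phi_x.
$$
Equation (3) reads $\ell_n=w_x=\mathcal L\ell$. The maximum principle, applied to this equation and its $x$-derivative, gives $|\ell|\le\lambda_0$ and $\ell_x\ge0$.

The initial density is $f(0,x)=\lambda_0/(\pi\cosh\lambda_0x)$. Define
$$
\Psi(n,x)=-\log f(0,x)+\int_0^nw(u,x)\,du.
$$
Then $\Psi_x=\ell$, $\Psi_n=w$, and $\partial_ne^{-\Psi}=-\partial_x(\Gamma(\ell)e^{-\Psi})$. Since $w$ is bounded, $e^{-\Psi}$ decays exponentially in $x$ and its mass is conserved. Hence $f=e^{-\Psi}$ and $\bar F_n=\Gamma(\ell)f=-\Gamma(\ell)\bar F_x$, which proves (a).

*(b)* Since $\bar F_{xx}=\ell f$, we have $\bar F_n=k\bar F_{xx}$, where $k=\Gamma(\ell)/\ell\in[v_0,v_1]$ is extended by continuity at $\ell=0$. For $0<\theta\le\lambda_0$, the function $\exp(-\theta x+v_1\theta^2n)$ is a supersolution. It dominates $\bar F$ initially, because $\bar F(0,x)\le\min\{1,e^{-\lambda_0x}\}$. The maximum principle and (4) give the bound on $\bar F$. Reflection gives the bound on $F$.

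*(c)* Differentiating the definition of $w$ in $n$ and using $\ell_n=w_x$ gives $w_n=\mathcal Lw$. Let $Z=w+v_0\ell^2$. Since $H(\lambda)\ge v_0\lambda^2$, we have $Z\le\Gamma'(\ell)\ell_x$. Therefore
$$
(\partial_n-\mathcal L)Z=-2v_0\Gamma'(\ell)\ell_x^2\le-\frac{2v_0}{v_1}(Z_+)^2.
$$
Initially $Z\le v_1\lambda_0^2$. Comparison with the corresponding ordinary differential equation gives
$$
\Psi_n+v_0\Psi_x^2=Z\le\frac{C}{1+n}. \tag{12}
$$
Integrate along the segment from $(0,0)$ to $(n,x)$, using $(x/n)\ell-v_0\ell^2\le x^2/(4v_0n^2)$. We obtain
$$
0\le\Psi(n,x)\le C+C\log(1+n)+\frac{x^2}{4v_0n}.
$$
The lower bound holds because $f\le\lambda_0/2\le1$.

Fix $M'$, and allow constants to depend on it. For $n\ge L$, the convex function $\Psi(n,\cdot)$ lies in $[0,CL]$ on $|x|\le(M'+1)\rho(n)$. Its slope on $|x|\le M'\rho(n)$ is therefore at most $CL/\rho(n)$ in absolute value. Thus $\ell^2\le C\kappa(n)$ there. For $n\le L$ the same bound follows from $|\ell|\le\lambda_0$.

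Now use (12), $\ell_x\ge0$, $0\le H(\ell)\le v_1\ell^2$ and $1/(1+n)\le\kappa(n)$. They give
$$
|\Psi_n|+|\Psi_{xx}|\le C\kappa(n)\qquad\text{for }|x|\le M'\rho(n).
$$
Take $M'=2(M+2)$. Since $\rho(n)\ge1$, $\rho(n)\le2\rho(n')$ and $\kappa(n')\le2\kappa(n)$, this bound holds on $[n-1,n]\times[x-M-1,x+M+1]$. It controls the variation of $\ell$ in $x$. For the variation in time, $\ell(u,x)$ is within $C\kappa(n)$ of $\Psi(u,x+1)-\Psi(u,x)$, and this difference changes by at most $C\kappa(n)$ over $u\in[n-1,n]$. ∎

**Proof of Theorem 4.** Lemma 3(b) gives $|Q_T(\alpha)|\le\rho(T)$, so we may assume that $T$ exceeds any given constant. Write $S_t=\sum_{j<t}(r_j-g)$ and $B=1+2D$. Define $Y_t$ from $\lambda_t$ as in the proof of Theorem 1.

*Step 1: tail bounds.* If $\lambda_t\equiv\theta_n$, then $\exp(\theta_n\sum_jY_j)$ is a supermartingale under every policy. If $\lambda_t\equiv-\theta_n$, then $\exp(-\theta_n\sum_jY_j)$ is a martingale under $d_{-\theta_n}$. Since $|G(\pm\theta_n)-g|\le v_1\theta_n$, Markov's inequality and (4) give, from any state,
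$$
\sup_\pi\mathbb P_\pi(S_n\ge\rho(n))\le T^{-3},\qquad\mathbb P_{d_{-\theta_n}}(S_n\le-\rho(n))\le T^{-3}. \tag{13}
$$

*Step 2: a supermartingale for every policy.* Write $n=T-t$. For a constant $C_2$ chosen below, let $n_0=\lceil C_2L\rceil$. Starting from any $x_0$, define
$$
x_{t+1}=x_t-(r_t-g)+C_2\kappa(n),\qquad\lambda_t=\ell(n,x_t),\qquad z_t=x_t-h_{\lambda_t}(s_t)-B-D.
$$
Let $N$ be the first time at which $|x_t|>\rho(n)$ or $n=n_0$.

For $t<N$ we have $|x_{t+1}-x_t|\le2$. Lemmas 2 and 3(c) then give $\|h_{\lambda_{t+1}}-h_{\lambda_t}\|\le C\kappa(n)$. Also $|G-g-\Gamma|\le1/T\le2\kappa(n)$. Hence
$$
z_{t+1}=z_t-Y_t-\Gamma(\lambda_t)+C_2\kappa(n)+O(\kappa(n)).
$$
The level curve of $\bar F$ through $(n,z_t-Y_t)$ stays within a constant distance of $x_t$ over the time interval $[n-1,n]$. By Lemma 3(a) and (c), its position at time $n-1$ is
$$
z_t-Y_t-\Gamma(\lambda_t)+O(\kappa(n)).
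$$
Neither implied constant depends on $C_2$. Choose $C_2$ larger than their sum. Then $\bar F(n-1,z_{t+1})\le\bar F(n,z_t-Y_t)$. Since $z_t+B\le x_t$, Lemma 1(a) shows that $\bar F(T-t,z_t)$, stopped at $N$, is a supermartingale.

*Step 3: the upper bound.* Put
$$
E=C_2\sum_{n=1}^T\kappa(n)+\rho(n_0)+n_0=O(L^2).
$$
On $\{S_T>x_0+E\}$ we have $S_T-S_N>x_N+\rho(n_0)+n_0$. If $T-N=n_0$, this forces $x_N<-\rho(n_0)$. So the event implies one of two outcomes.

- $x_N>\rho(T-N)$ and $S_T-S_N>\rho(T-N)$. By (13), this has probability at most $T^{-3}$.
- $x_N<-\rho(T-N)$. Then $\bar F(T-N,z_N)\ge1-T^{-3}$, by Lemma 3(b) and $z_N\le x_N$.

Optional stopping gives, for every policy,
$$
\mathbb P_\pi(S_T>x_0+E)\le\bar F(T,x_0-B-2D)+2T^{-3}. \tag{14}
$$

*Step 4: the lower bound.* Now use
$$
x_{t+1}=x_t-(r_t-g)-C_2\kappa(n),\qquad z_t=x_t-h_{\lambda_t}(s_t)+B+D,
$$
with $\lambda_t$ and $N$ defined as before. Play $d_{\lambda_t}$ before time $N$ and $d_{-\theta_{T-N}}$ from then on. The calculation of Step 2 gives $F(n-1,z_{t+1})\le F(n,z_t-Y_t)$. Since $z_t-B\ge x_t$, Lemma 1(b) makes the stopped process $F(T-t,z_t)$ a supermartingale.

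On $\{S_T<x_0-E\}$ there are again two outcomes. In the first, $x_N<-\rho(T-N)$ and $S_T-S_N<-\rho(T-N)$, which has probability at most $T^{-3}$ by (13). In the second, $x_N>\rho(T-N)$, so $F(T-N,z_N)\ge1-T^{-3}$. Therefore
$$
\mathbb P(S_T<x_0-E)\le F(T,x_0+B+2D)+2T^{-3}. \tag{15}
$$

*Step 5: quantiles.* Inequalities (14) and (15) give
$$
Q_T(\alpha-3T^{-3})-CL^2\le q^*(\alpha)-Tg\le Q_T(\alpha+3T^{-3})+CL^2.
$$
Consider any $x$ with $1/(2T)\le F(T,x)\le1-1/(2T)$. By Lemma 3(b), each of the intervals $[-\rho(T),x]$ and $[x,\rho(T)]$ has mass at least $1/(4T)$. The density is unimodal, so on one of these intervals it is at most $f(T,x)$. Thus $f(T,x)\ge1/(8T\rho(T))$. It follows that
$$
|Q_T(\alpha\pm3T^{-3})-Q_T(\alpha)|\le24\rho(T)/T^2\le1
$$
for large $T$, which completes the proof. ∎
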